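# Torque Filtering Can Destroy Global Velocity-Free Attitude Tracking on $SO(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid attitude tracking controller of Wang and Tayebi has two globally stable extensions. One filters the gradient term to remove the torque jumps, and the other needs no angular velocity measurements. Their paper remarks that the two can be combined. We show that the direct combination can spin the body up without bound, however fast the filter is. We assume a non-planar body whose largest principal moment is simple, a warping axis not orthogonal to the major axis, one reset value, and a scalar gain in the auxiliary system. For every filter gain above an explicit threshold, we construct a reference with arbitrarily small velocity and acceleration, and a solution whose kinetic energy grows at least linearly in time. The threshold is zero for oblate axisymmetric bodies and for the underlying smooth controller. With the inertia and the other gains of the published simulation, no filter gain gives global asymptotic stability. Finally, we give a modified potential function that yields global velocity-free tracking with a jump-free feedback torque, for every inertia and all positive gains.

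## I. Introduction

Continuous time-invariant feedback cannot globally stabilize the attitude of a rigid body [2]. Hybrid feedback can, by switching among synergistic potential functions [3], or by resetting a scalar variable inside a single potential function on $SO(3)\times\mathbb R$, as in [1]. Both methods produce torque jumps, for which two remedies are in use. The first smooths the switching variable through a backstepping-type design [3], [4], [6]. The second passes the gradient term through a first-order filter. With velocity measurements, a sufficiently fast filter preserves the stability guarantees [5, Theorem 3], [1, Theorem 2].

A separate line of work removes the velocity measurements, using a passive auxiliary system to supply the damping [7], [8]. Hybrid versions with global asymptotic stability (GAS) are given in [9], [10] and [1, Theorem 3]. Remark 4 of [1] states, without proof, that its velocity-free scheme can also be smoothed by filtering the two gradient terms. It is natural to ask how fast this filter must be to preserve GAS.

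*Contributions:* We show that, under Assumptions 2 and 3 below, every sufficiently fast filter destroys GAS (Theorem 1). This is the opposite of what happens with velocity measurements. The closed loop has unbounded solutions without any disturbance, noise or model error, and with a reference velocity that tends to zero. The energy is supplied by the filtered torque. The proof constructs a reference that holds the tracking error exactly on a closed free motion of the body, and it does not require knowing when the resets occur. To our knowledge, this instability has not been reported. As a complement, we show that the first remedy can be realized without velocity measurements for the potential function of [1] (Theorem 2).

*Organization:* Sections II and III give the notation and the problem. Section IV presents the instability result, and Section V the corrected design. Section VI treats the parameters used in [1]. The proofs are in the Appendix.

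## II. Preliminaries

### A. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$. The matrix $x^\times$ satisfies $x^\times y=x\times y$. The map $\psi$ is defined by $\psi(M)^\times=\frac12(M-M^\top)$. For $S\in SO(3)$, one has
$$\operatorname{tr}(Mx^\times)=-2x^\top\psi(M),\qquad S\psi(M)=\psi(SMS^\top).$$
The mean of a periodic function $F$ is denoted by $\langle F\rangle$.

### B. Hybrid Systems Framework

Solutions and GAS are understood as in [11]. We omit the jump counter and write solutions as functions of $t$. A variable without a stated jump rule is unchanged at jumps. If two resets are enabled, either may be executed.

## III. Problem Formulation

Consider the rigid body $\dot R=R\omega^\times$, $J\dot\omega=J\omega\times\omega+\tau$. Given $m_0,m_1>0$, a reference $\dot R_r=R_r\omega_r^\times$, $\dot\omega_r=z$ is *admissible* if $\|\omega_r\|\le m_0$ and $\|z\|\le m_1$ almost everywhere. As in [1], the reference is part of the state, so GAS requires convergence for every admissible reference.

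Let $R_e=R_r^\top R$ and $\omega_e=\omega-R_e^\top\omega_r$, and apply the torque
$$\tau=JR_e^\top z+(R_e^\top\omega_r)\times JR_e^\top\omega_r+\tau_f,$$
where $\tau_f$ is the feedback torque. Since $x^\times J+Jx^\times=((\operatorname{tr}(J)I_3-J)x)^\times$, the error dynamics of [1] read
$$\dot R_e=R_e\omega_e^\times,\qquad J\dot\omega_e=(J\omega_e-GR_e^\top\omega_r)\times\omega_e+\tau_f, \tag{1}$$
with $G:=\operatorname{tr}(J)I_3-2J$.

Fix $A=A^\top>0$, a unit vector $u$ and $\gamma>0$, and let $\mathcal R_\theta:=\exp(\theta u^\times)$. The potential function of [1] is
$$U(R,\theta)=\operatorname{tr}(A(I_3-R\mathcal R_\theta))+\tfrac\gamma2\theta^2. \tag{2}$$
Along $\dot R=R\omega^\times$, it satisfies $\dot U=2\omega^\top\psi_U+\dot\theta\,\nabla_\theta U$, where
$$\psi_U(R,\theta)=\psi(\mathcal R_\theta AR),\qquad \nabla_\theta U=\gamma\theta+2u^\top\psi_U. \tag{3}$$
In particular, $\theta=0$ at every critical point. Let $\Theta\subset\mathbb R$ be a nonempty finite set of reset values. Parameters satisfying the following assumption are given in [1, Proposition 2].

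**Assumption 1.** There is $\delta>0$ such that $U(R,\theta)-\min_{\theta'\in\Theta}U(R,\theta')>\delta$ at every critical point other than $(I_3,0)$.

With $\tilde R:=\bar R^\top R_e$ and $\Gamma=\Gamma^\top>0$, the internal states of the velocity-free controller of [1] flow according to
$$\begin{aligned}\dot{\bar R}&=\bar R\big(\tilde R\,\Gamma\psi_U(\tilde R,\bar\theta)\big)^\times,\\ \dot\theta&=-k_\theta\nabla_\theta U(R_e,\theta),\qquad \dot{\bar\theta}=-k_\theta\nabla_\theta U(\tilde R,\bar\theta).\end{aligned} \tag{4}$$
Remark 4 of [1] gives no equations. Applying the filter of [1, Section VI] to the two gradient terms of the torque, as it proposes, gives
$$\begin{aligned}\tau_f&=-2k_R\zeta-2k_\beta\bar\zeta,\\ \dot\zeta&=-k_\zeta\big(\zeta-\psi_U(R_e,\theta)\big),\qquad \dot{\bar\zeta}=-k_\zeta\big(\bar\zeta-\psi_U(\tilde R,\bar\theta)\big).\end{aligned} \tag{5}$$
Let $W(R,\theta,\zeta):=U+\varrho\|\zeta-\psi_U\|^2$ and $\mu_W:=W-\min_{\theta'\in\Theta}W(R,\theta',\zeta)$. The reset rule is
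$$\text{flow if }\mu_W(R_e,\theta,\zeta)\le\delta',\qquad \theta^+\in\arg\min_{\theta'\in\Theta}U(R_e,\theta')\ \text{ if }\mu_W(R_e,\theta,\zeta)\ge\delta', \tag{6}$$
and likewise for $(\tilde R,\bar\theta,\bar\zeta)$. Here $k_R,k_\beta,k_\zeta,\delta'>0$ and $k_\theta,\varrho\ge0$. The choice $\varrho=0$, $\delta'=\delta$ retains the jump sets of the unfiltered scheme.

Our question is whether (1), (4)–(6) has a GAS set of zero tracking error when $k_\zeta$ is large.

## IV. Loss of Global Stability Under Torque Filtering

We use principal axes, so that $J=\operatorname{diag}(J_1,J_2,J_3)$ with $J_1\le J_2\le J_3$, and orient them so that $u^\top e_3\ge0$.

**Assumption 2.** $J_2<J_3<J_1+J_2$.

**Assumption 3.** $\Theta=\{\theta_1\}$, $\Gamma=k_\Gamma I_3$ with $k_\Gamma>0$, and $u^\top e_3\neq0$.

Assumption 2 holds for all non-planar bodies that are triaxial or oblate axisymmetric. The simulations of [1] satisfy both assumptions. Define
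$$d_i:=\frac1{J_i}-\frac1{J_3},\qquad a_0:=\frac{u^\top e_3}{\|A^{-1}u\|},\qquad p_J:=\frac{\pi(J_1^{-1}+J_2^{-1})}{2\sqrt{d_1(d_1-d_2)}}, \tag{7}$$
with $p_J=\infty$ if $J_1=J_2$, and
$$k_\zeta^*:=\frac{J_2}{J_1+J_2}\sqrt{\frac{J_1(J_2-J_1)}{J_3(J_3-J_2)}}\;\frac{k_\beta}{k_R+k_\beta}\;\frac{\lambda^A_{\max}}{a_0}\;k_\theta\gamma|\theta_1|, \tag{8}$$
where $\lambda^A_{\max}$ is the largest eigenvalue of $A$. Our main result is the following.

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $k_\zeta>k_\zeta^*$. For all $m_0,m_1>0$ and every*
$$0<\sigma<(k_R+k_\beta)\,a_0\,p_J\,(k_\zeta-k_\zeta^*),$$
*there exist an admissible reference and a solution to (1), (4)–(6), defined for all $t\ge0$, such that*
$$\lim_{t\to\infty}\omega_r(t)=0,\qquad \liminf_{t\to\infty}\frac{\omega_e(t)^\top J\omega_e(t)}{2t}\ge\sigma. \tag{9}$$

*Proof.* See Appendix C.

**Corollary 1.** *Let Assumption 2 hold and $\Gamma=k_\Gamma I_3$. Unbounded solutions exist for all positive $k_R,k_\beta,k_\Gamma,k_\zeta,m_0,m_1$ in each of the following cases:*

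1. *$J_1=J_2$ and Assumption 3 holds;*
2. *the controller is the smooth one obtained by fixing $\theta\equiv\bar\theta\equiv0$.*

*Proof.* In the first case, $k_\zeta^*=0$. In the second, take $k_\theta=\theta_1=0$ and $u=e_3$. Again $k_\zeta^*=0$, and the solution constructed in Appendix C has $\theta\equiv\bar\theta\equiv0$. ∎

**Remark 1.** The reference does no work in (1), since $\frac{d}{dt}\frac12\omega_e^\top J\omega_e=\omega_e^\top\tau_f$. Informally, the commanded torque on a nutating body has a workless component that rotates in the body frame. The filter delays this component and turns it toward the angular velocity. At high speed the filtered component has size of order $k_\zeta/\|\omega_e\|$, so its power is of order $k_\zeta$. A term $-k_\omega\omega_e$ would absorb this power, whereas the dissipation rate of the auxiliary system is bounded independently of the speed and of $k_\zeta$.

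The proof rests on two lemmas about the free motions
$$Q'=Qw^\times,\qquad n'=n\times w,\qquad n=Jw,\qquad \|n\|=1, \tag{10}$$
where the prime denotes $d/ds$. The vector $Qn$ and the scalar $h:=n^\top w\ge1/J_3$ are constant along (10). The first lemma selects closed motions with a small mean.

**Lemma 1.** *Let $J_2<J_3$, let $\ell$ be a unit vector, and set $\Pi:=I_3-\ell\ell^\top$ and $d:=\sqrt{d_1d_2}$. There is a sequence of periodic solutions of (10) with $Qn=\ell$, and associated positive numbers $\epsilon\to0$ and $p\to p_J$, with the following properties.*

1. *$\langle Q\rangle=\epsilon\,\ell e_3^\top$ and $\bar w:=\langle w\rangle=\epsilon e_3/J_3$. Hence $w-\bar w$ and $Q\bar w^\times$ have periodic primitives of zero mean, denoted by $\Phi$ and $K$, respectively.*
2. *$\langle Q\Phi^\times\rangle=-p\,\ell e_3^\top$.*
3. *$\|K^\top\ell\|\le\pi/(2J_3d)$, $\|\Pi K\|\le7\epsilon$, and $|\langle Q_{ij}K_{kl}\rangle|\le(7+p)\epsilon$ for all indices.*

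*Proof.* See Appendix A.

Given a solution of (10), the *reduced system* consists of the controller (4)–(6), driven by $R_e=Q(s)$, together with
$$\dot s=v,\qquad h\dot v=w(s)^\top\tau_f. \tag{11}$$
The second lemma shows that its solutions are exact solutions of the closed loop.

**Lemma 2.** *Let $J_3<J_1+J_2$. For every solution of the reduced system with $v>0$, there is a reference for which $R_e=Q(s)$ and $\omega_e=vw(s)$ solve (1). It satisfies*
$$\|\omega_r\|\le c_E\frac{\|\tau_f\|}{v},\qquad \|z\|\le c_E\Big(\|\tau_f\|+\frac{\|\dot\tau_f\|}{v}+\frac{|\dot v|\,\|\tau_f\|}{v^2}\Big), \tag{12}$$
*where $c_E$ depends only on $J$.*

*Proof.* See Appendix B.

**Remark 2.** The reference in Theorem 1 is oscillatory and tailored to the solution. The initial speed is large and depends on $k_\zeta$. Thus the theorem does not exclude semi-global stability, or GAS for constant references. For $k_\theta>0$ and under Assumption 1, the unfiltered controller tracks the same reference from every initial state [1, Theorem 3].

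## V. Jump-Free Hybrid Feedback Without Velocity Measurements

The filter (5) delays the dependence of the torque on the attitude, although only its dependence on $\theta$ and $\bar\theta$ needs smoothing. To smooth only the latter, define
$$\varphi(\theta):=\begin{bmatrix}\sin\theta\\1-\cos\theta\end{bmatrix},\qquad \Xi(R):=-\begin{bmatrix}\operatorname{tr}(ARu^\times)\\ \operatorname{tr}(AR(u^\times)^2)\end{bmatrix}.$$
Then $U=\operatorname{tr}(A(I_3-R))+\varphi^\top\Xi+\frac\gamma2\theta^2$. For $\eta\in\mathbb R^2$ and $\kappa>0$, consider
$$P(R,\theta,\eta):=U(R,\theta)+\frac1{2\kappa}\big\|\kappa(\Xi(R)-\eta)-\varphi(\theta)\big\|^2. \tag{13}$$
Expanding the square cancels the term that couples $R$ and $\theta$:
$$P=\operatorname{tr}(A(I_3-R))+\frac\kappa2\|\Xi(R)-\eta\|^2+Z(\theta,\eta),$$
where $Z:=\varphi^\top\eta+\frac1{2\kappa}\|\varphi\|^2+\frac\gamma2\theta^2$. Consequently, $\dot P=2\omega^\top\psi_P+\dot\theta\,\nabla_\theta P+\dot\eta^\top\nabla_\eta P$, with
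$$\begin{aligned}\psi_P(R,\eta)&=\psi\big((I_3+\alpha_1u^\times+\alpha_2(u^\times)^2)AR\big),\qquad \alpha:=\kappa(\Xi(R)-\eta),\\ \nabla_\theta P&=\gamma\theta+\varphi'(\theta)^\top\big(\eta+\varphi(\theta)/\kappa\big),\\ \nabla_\eta P&=\kappa(\eta-\Xi(R))+\varphi(\theta).\end{aligned} \tag{14}$$
The gradient $\psi_P$ does not involve $\theta$. Also, the gap $\mu_P(\theta,\eta):=Z(\theta,\eta)-\min_{\theta'\in\Theta}Z(\theta',\eta)$ does not involve $R$. We propose the scheme
$$\begin{aligned}&\tau_f=-2k_R\psi_P(R_e,\eta)-2k_\beta\psi_P(\tilde R,\bar\eta),\qquad \dot{\bar R}=\bar R\big(\tilde R\,\Gamma\psi_P(\tilde R,\bar\eta)\big)^\times,\\ &\dot\theta=-k_\theta\nabla_\theta P(R_e,\theta,\eta),\quad \dot\eta=-k_\eta\nabla_\eta P(R_e,\theta,\eta)\quad\text{if }\mu_P(\theta,\eta)\le\delta',\\ &\theta^+\in\arg\min_{\theta'\in\Theta}Z(\theta',\eta)\quad\text{if }\mu_P(\theta,\eta)\ge\delta',\end{aligned} \tag{15}$$
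where $(\bar\theta,\bar\eta)$ obeys the last two lines with $\tilde R$ in place of $R_e$.

**Theorem 2.** *Let Assumption 1 hold, $0<\delta'<\delta$ and $\kappa\ge2/(\delta-\delta')$. Let $J$ and $\Gamma$ be symmetric positive definite, and let $k_R,k_\beta,k_\theta,k_\eta,m_0,m_1>0$. Then the set*
$$\mathcal A:=\{(R_e,\theta,\eta)=(\tilde R,\bar\theta,\bar\eta)=(I_3,0,\Xi(I_3)),\ \omega_e=0\}$$
*is GAS for (1), (15). Every solution has finitely many jumps, and $\tau_f$ is continuous in time.*

*Moreover, suppose that the controller receives an arbitrary measurable $SO(3)$-valued signal instead of $R_e$. Then the time between consecutive resets of each scalar has a positive lower bound that is independent of that signal.*

*Proof.* See Appendix D.

**Remark 3.** The quadratic penalty in (13) is the smoothing device of [4] and [6, Section III-B], with $\alpha$ as the smoothed variable. Applied to (1), those designs put $\omega_e$ in the dynamics of $\alpha$. Here that term is the exact derivative $\kappa\dot\Xi$, and the coordinate $\eta$ eliminates it. The stability argument then follows [1, Theorem 3]. We make no priority claim for jump-free velocity-free tracking as such; see [10] for output feedback based on synergistic families.

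## VI. Numerical Example

The second simulation of [1] uses $J=\operatorname{diag}(0.0159,0.0150,0.0297)$, $A=\operatorname{diag}(2,4,6)$, $u=[0,\sqrt{2/5},\sqrt{3/5}]^\top$, $\theta_1=0.9\pi$ and $\gamma=7/\pi^2$. The gains are $k_R=1.5$, $k_\beta=3$, $k_\theta=50$ and $\Gamma=30I_3$. Its filtered full-state controller uses $k_\zeta=150$.

**Proposition 1.** *With this inertia, potential function and gains $k_R,k_\beta,k_\theta,\Gamma$, and for any $m_0,m_1>0$, the scheme (4)–(6) fails to be GAS for every $k_\zeta>0$.*

*Proof.* After ordering the moments, one has $a_0=\sqrt{14.4}$, and (8) gives $k_\zeta^*\approx9.87$. Hence Theorem 1 covers all $k_\zeta\ge10$.

For smaller gains, take $\omega_r\equiv0$ and linearize at the desired equilibrium, near which no reset is enabled. For $R\approx I_3+x^\times$, one has $\psi_U\approx\operatorname{diag}(5,4,3)(x+\theta u)$. In the coordinates of [1], the first axis decouples because the first entry of $u$ is zero. Its characteristic polynomial is
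$$\sum_{i=0}^4 c_i\lambda^i=0.0159\,\lambda^2(\lambda+k_\zeta)(\lambda+150)+45k_\zeta(\lambda+50).$$
A real monic quartic with no root in the open right half-plane is a product of two quadratics with nonnegative coefficients, which implies $c_1c_2\ge c_0c_3$. Here
$$c_1c_2-c_0c_3=0.0159\cdot4500\,k_\zeta(k_\zeta-75).$$
Thus the equilibrium is unstable for $k_\zeta<75$. ∎

## VII. Conclusion

Torque filtering and passivity-based damping each preserve global attitude tracking, but their combination need not. Under Assumptions 2 and 3, every filter gain above (8) admits unbounded solutions for arbitrarily small reference bounds. Placing the smoothing inside the potential function restores GAS with no condition on the positive gains. We have not settled the behavior of the filtered scheme for constant references, for spherical or prolate axisymmetric bodies, or when Assumption 3 fails.

## Appendix

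### A. Proof of Lemma 1

We use the classical free motions about the major axis [12, §37]. The first two equations for $n$ are $n_1'=-d_2n_2n_3$ and $n_2'=d_1n_1n_3$. For $0<r<1$, let $b:=\sqrt{1-d_2/d_1}$ and $\rho:=\sqrt{1-r^2+r^2b^2}$. A solution is
$$n_1=r\sqrt{d_2/d_1}\cos\chi,\quad n_2=r\sin\chi,\quad n_3=\sqrt{\rho^2-b^2n_2^2},\quad \chi'=d\,n_3.$$
Its period is $T=d^{-1}\int_0^{2\pi}n_3^{-1}\,d\chi$. Since $n_3^2\le1-r^2+\cos^2\chi$, one has $T\to\infty$ as $r\to1$. Therefore $\epsilon:=\langle n_3\rangle=2\pi/(dT)\to0$. A shift by $T/2$ changes the signs of $n_1$ and $n_2$ and preserves $n_3$.

Choose $Q(0)$ with $Q(0)n(0)=\ell$. The matrix $Q(s+T)Q(s)^\top$ is constant and fixes $\ell$. Its rotation angle is the increment over $[0,T]$ of the polar angle of $\Pi Qe_3$ about $\ell$. The derivative of this polar angle is
$$\frac{n^\top\big(e_3\times(w\times e_3)\big)}{1-n_3^2}=\frac{n_1^2/J_1+n_2^2/J_2}{n_1^2+n_2^2}\ge\frac1{J_2}.$$
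The increment is thus continuous in $r$ and tends to infinity. Choose a sequence $r\to1$ along which it is an odd multiple of $\pi$. Then
$$Q=\ell n^\top+\Pi Q,\qquad \Pi Q(s+T)=-\Pi Q(s). \tag{16}$$
Hence $Q$ is $2T$-periodic, and the product of $\Pi Q$ with any $T$-periodic function has zero mean. This proves item 1.

Let $N=[N_1,N_2,0]^\top$, where $N_i$ is the zero-mean primitive of $n_i$. For $i=1,2$, the function $\Phi_i=N_i/J_i$ changes sign under a shift by $T/2$, while $\Phi_3$ is $T/2$-periodic. Integration by parts gives $\langle n_1N_2\rangle=-\langle n_2N_1\rangle$. By (16),
$$\langle Q\Phi^\times\rangle=\ell\langle n\times\Phi\rangle^\top=-p\,\ell e_3^\top,\qquad p:=(J_1^{-1}+J_2^{-1})\langle n_2N_1\rangle.$$
From $n_2'=d_1n_1n_3$, one obtains
$$N_1=\frac1{d_1}\int_0^{n_2}\frac{dx}{\sqrt{\rho^2-b^2x^2}},$$
so $p>0$. If $b=0$, then $\langle n_2N_1\rangle=r^2/(2d_1\rho)\to\infty$. If $b>0$, then $N_1=\arcsin(bn_2/\rho)/(d_1b)$ is uniformly bounded and $\rho\to b$. Since $n_3\to0$ in mean, so does $1-n_2^2$, and $\langle n_2N_1\rangle\to\pi/(2d_1b)$. In both cases $p\to p_J$, which proves item 2.

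For item 3, note that $K^\top\ell=N\times\bar w$ and $N(s)=-\frac12\int_s^{s+T/2}[n_1,n_2,0]^\top$. It follows that
$$\|K^\top\ell\|\le\frac{T\epsilon}{4J_3}=\frac{\pi}{2J_3d}.$$
Next, $Q'=h\ell^\times Q+Q(w-hn)^\times$ and $\|w-hn\|=\|n'\|$. Each $n_i$ has total variation at most $4$ over a period. Integrating gives
$$h\Big\|\int_s^{s+T}\Pi Q\Big\|\le2+12.$$
By (16), $\Pi K(s)=-\frac12\big(\int_s^{s+T}\Pi Q\big)\bar w^\times$, and so $\|\Pi K\|\le7\epsilon$.

Finally, $K=\ell(N\times\bar w)^\top+\Pi K$ and $\langle Q_{ij}N_l\rangle=\ell_i\langle n_jN_l\rangle$. Each mean $\langle n_jN_l\rangle$ is $0$ or $\pm\langle n_2N_1\rangle$, and $\langle n_2N_1\rangle\le J_3p$. The last bound follows. ∎

### B. Proof of Lemma 2

The eigenvalues of $G$ are of the form $J_i+J_j-J_k>0$, so $G$ is invertible. Define
$$\omega_r:=\frac1vE(s)\tau_f,\qquad E:=\frac1{\|w\|^2}\,QG^{-1}w^\times\Big(I_3-\frac{nw^\top}{h}\Big).$$
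By (11), the vector $f:=\tau_f-\dot v\,n=(I_3-nw^\top/h)\tau_f$ is orthogonal to $w$. Hence
$$(GQ^\top\omega_r)\times vw=\frac{(w\times f)\times w}{\|w\|^2}=f.$$
The right side of the velocity equation in (1) is therefore $v^2\,n\times w+\dot v\,n$, which equals $\frac{d}{dt}(vn)=J\dot\omega_e$. The attitude equation follows from $\dot s=v$.

The signal $\omega_r$ is continuous at resets because $\tau_f$ is. Both $E$ and $E'$ are smooth functions of $(Q,n)$ on the compact set $SO(3)\times\mathbb S^2$, so they have a common bound $c_E$ depending only on $J$. Differentiating $\omega_r$ gives (12). ∎

### C. Proof of Theorem 1

Take $\ell:=A^{-1}u/\|A^{-1}u\|$. Since $A\ell$ is parallel to $u$,
$$\mathcal R_\vartheta A\ell=A\ell,\qquad e_3^\top\mathcal R_\vartheta A\ell=a_0\qquad\text{for all }\vartheta\in\mathbb R. \tag{17}$$
Consider a motion $Q$ from Lemma 1 and a number $v_*\ge1$. They will be chosen in this order. Start the reduced system at
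$$s=0,\quad v=2v_*,\quad \bar R=I_3,\quad \theta=\bar\theta=\theta_1,\quad \zeta=\bar\zeta=0.$$
Below, $C$ denotes constants that depend only on $J$ and the controller parameters. Constants $C_Q$ may also depend on $Q$. Neither depends on $v_*$ or on time.

Let $B_2:=\mathcal R_{\bar\theta}A\bar R^\top$ and $B:=k_R\mathcal R_\theta A+k_\beta B_2$. By (3) and (5),
$$\dot\tau_f=-k_\zeta(\tau_f-\tau_c),\qquad \tau_c:=-2\psi(BQ),\qquad x^\top\tau_c=\operatorname{tr}(BQx^\times). \tag{18}$$

*Step 1: A priori bounds.* The function $\psi_U$ is bounded. Hence $\zeta,\bar\zeta,\theta,\bar\theta$, their flow derivatives, $\dot{\bar R}$ and $\dot v$ are bounded by $C$. Since $\Theta=\{\theta_1\}$, one has $\mu_W\le C|\theta-\theta_1|$. Thus, starting from $\theta_1$, each scalar flows for a time at least $1/C$ before its next reset. Every state outside the jump set can flow, so a maximal solution is defined for all $t\ge0$.

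Fix such a solution, and let $\mathcal I$ be the largest interval starting at $0$ on which $v\ge v_*$. Steps 2–4 take place on $\mathcal I$.

*Step 2: Averaging.* Call a signal $\xi$ *slow* if it is bounded by $C_Q$ and its total variation on each $[t_0,t]$, including jumps, is at most $C_Q(1+t-t_0)$. By Step 1, smooth functions of $(\theta,\bar\theta,\bar R,\tau_f)$ are slow. Write $f\simeq g$ if
$$\Big\|\int_{t_0}^t(f-g)\Big\|\le\frac{C_Q(1+t-t_0)}{v_*}\qquad\text{for all }[t_0,t]\subset\mathcal I.$$
For slow $\xi$ and a continuous periodic function $F$ determined by $Q$, one has
$$\xi F(s)\simeq\xi\langle F\rangle. \tag{19}$$
Indeed, let $\hat F$ be a periodic primitive of $F-\langle F\rangle$. The integral in question is $\int(\xi/v)\,d\hat F(s(t))$. The signal $\xi/v$ is bounded by $C_Q/v_*$ and has variation at most $C_Q(1+t-t_0)/v_*$. Integration by parts gives (19).

If $g\simeq0$ and $\lambda>0$ is fixed, then
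$$\Big\|\int_{t_0}^te^{-\lambda(t-t')}g(t')\,dt'\Big\|\le\frac{C_Q}{v_*}. \tag{20}$$
This follows by integrating by parts against $\int_{t'}^tg$, because $(1+x)e^{-\lambda x}$ is bounded and integrable on $[0,\infty)$.

Now consider (18) and the equation $\dot{\bar\theta}=-k_\theta\gamma\bar\theta-2k_\theta u^\top\psi(B_2Q)$. Their inputs are linear in $Q$ with slow coefficients bounded by $C$, and $\|\langle Q\rangle\|=\epsilon$. Apply (19) and (20), starting from the last reset (or from $t=0$) in the case of $\bar\theta$. This gives
$$\|\tau_f\|\le C\epsilon+\frac{C_Q}{v_*},\qquad |\bar\theta|\le|\theta_1|+C\epsilon+\frac{C_Q}{v_*}. \tag{21}$$
If $k_\theta=0$, the second bound is immediate.

Each reset of $\bar\theta$ undoes its net displacement over the preceding flow interval, whose length is at least $1/C$. Applying (19) and (21) on these intervals, the jumps in $[0,t]$ satisfy
$$\sum|\Delta\bar\theta|\le\Big(k_\theta\gamma|\theta_1|+C\epsilon+\frac{C_Q}{v_*}\Big)t. \tag{22}$$

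*Step 3: Alignment of the auxiliary attitude.* We claim that
$$\int_0^te_3^\top B\ell\ \ge\ (k_R+k_\beta)a_0t-\frac{C_Q(1+t)}{v_*}. \tag{23}$$
Let $y:=\bar R^\top\ell$ and $a:=A\mathcal R_{\bar\theta}^\top e_3$. By (17), $e_3^\top B\ell=k_Ra_0+k_\beta a^\top y$ and $\ell^\top a=a_0$. Since $\Gamma$ is scalar, (4) gives $\dot{\bar R}=k_\Gamma\psi(QB_2)^\times\bar R$. Therefore
$$\dot y=\tfrac12k_\Gamma\bar R^\top(B_2^\top Q^\top-QB_2)\ell.$$
Set $q:=\ell^\top y$ and $c:=k_\Gamma\epsilon/2$. Substituting $Q=\epsilon\ell e_3^\top+(Q-\langle Q\rangle)$ yields
$$\dot q=c\,(a_0-q\,a^\top y)+g, \tag{24}$$
where $g$ is linear in $Q-\langle Q\rangle$ with slow coefficients. In particular, $g\simeq0$.

The signal $q$ is continuous and $q(0)=1$. Let $q_0:=a_0/(4\lambda^A_{\max})\le1/4$. If $q$ reached $q_0$, it would pass from $2q_0$ to $q_0$ on some interval of length $L$, while staying between these values. On that interval, $a_0-q\,a^\top y\ge a_0/2$. Integrating (24) would give
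$$-q_0\ge\frac{ca_0L}{2}-\frac{C_Q(1+L)}{v_*}.$$
For large $v_*$, this fails for every $L\ge0$. Hence $q_0<q\le1$ on $\mathcal I$.

It follows that $1/q$ is slow, and $g/q\simeq0$ by (19). Dividing (24) by $cq$, one obtains
$$a^\top y\simeq\frac{a_0}{q}-\frac1c\frac{d}{dt}\log q.$$
Since $q\le1=q(0)$, the integral of the right side over $[0,t]$ is at least $a_0t$. This proves (23).

*Step 4: A corrected energy.* Define
$$H:=\frac h2v^2+\frac v{k_\zeta}\bar w^\top\tau_f-\Phi(s)^\top\tau_f-\operatorname{tr}(BK(s)).$$
Differentiate along flows, using (11), (18), $\Phi'=w-\bar w$ and $K'=Q\bar w^\times$. The terms proportional to $v$ cancel:
$$v\big[w^\top\tau_f+\bar w^\top(\tau_c-\tau_f)-(w-\bar w)^\top\tau_f-\bar w^\top\tau_c\big]=0.$$
What remains is
$$\dot H=-k_\zeta\operatorname{tr}(BQ\Phi^\times)+k_\zeta\Phi^\top\tau_f+\frac{\dot v}{k_\zeta}\bar w^\top\tau_f-\operatorname{tr}(\dot BK).$$
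We estimate these four terms using (19) and Lemma 1.

- The first is $\simeq k_\zeta p\,e_3^\top B\ell$, by item 2.
- The second is $\simeq0$, because $\langle\Phi\rangle=0$.
- The third is bounded by $C\epsilon$.
- In the fourth, $\dot B$ is affine in $Q$, with slow coefficients bounded by $C$. By $\langle K\rangle=0$ and item 3, this term is $\simeq$ a signal bounded by $C\epsilon(1+p)$.

At a reset, only $B$ changes in the expression for $H$, and
$$\Delta H=-(K^\top\ell)^\top\Delta B\,\ell-\operatorname{tr}(\Delta B\,\Pi K).$$
By Step 1 and item 3, the last terms contribute at most $C\epsilon t$ in absolute value on $[0,t]$. A reset of $\theta$ has $\Delta B\,\ell=0$, by (17). A reset of $\bar\theta$ has $\|\Delta B\,\ell\|\le k_\beta\lambda^A_{\max}|\Delta\bar\theta|$. Combining these estimates with (22) and (23) gives
$$H(t)-H(0)\ge\Lambda t-\frac{C_Q(1+t)}{v_*}, \tag{25}$$
where
$$\Lambda:=k_\zeta(k_R+k_\beta)a_0p-\frac{\pi k_\beta\lambda^A_{\max}k_\theta\gamma|\theta_1|}{2J_3d}-C\epsilon(1+p).$$

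*Step 5: Choice of $Q$ and $v_*$.* If $J_1<J_2$, then (7) gives
$$\frac{\pi}{2J_3d\,p_J}=\frac{J_2}{J_1+J_2}\sqrt{\frac{J_1(J_2-J_1)}{J_3(J_3-J_2)}}.$$
Thus $\Lambda\to(k_R+k_\beta)a_0p_J(k_\zeta-k_\zeta^*)$ along the sequence of Lemma 1. If $J_1=J_2$, then $\Lambda\to\infty$. In either case, fix $Q$ such that $\Lambda>\sigma$ and $c_EC\epsilon<m_1$, with $C$ as in (21).

For large $v_*$, (25) gives $H(t)\ge H(0)+\sigma t-1$ on $\mathcal I$. Also, $|H-hv^2/2|\le C_Q(1+v)$. If $v$ reached $v_*$, these inequalities and $v(0)=2v_*$ would imply $\frac32hv_*^2\le C_Q(1+v_*)$, which is false for large $v_*$. Therefore $\mathcal I=[0,\infty)$, $v\to\infty$, and $\liminf_{t\to\infty}hv^2/(2t)\ge\sigma$.

Finally, apply Lemma 2. By (12), (21) and Step 1,
$$\|\omega_r\|\le\frac Cv,\qquad \|z\|\le c_EC\epsilon+\frac{C_Q}{v_*}.$$
For large $v_*$ the reference is admissible, and $\omega_r\to0$. Since $\omega_e^\top J\omega_e=hv^2$, (9) follows. ∎

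### D. Proof of Theorem 2

By (13), $P$ is nonnegative, has compact sublevel sets, and vanishes only at $o:=(I_3,0,\Xi(I_3))$. At a critical point, $\nabla_\eta P=0$, so the square in (13) vanishes. Then $(R,\theta)$ is a critical point of $U$, which gives $\theta=0$ and $\eta=\Xi(R)$. Since $\|\varphi\|^2\le4$, one has
$$P(R,\theta',\eta)\le U(R,\theta')+2/\kappa\qquad\text{for all }\theta'\in\Theta.$$
By Assumption 1, every critical point other than $o$ has $\mu_P>\delta-2/\kappa\ge\delta'$. Thus $o$ is the only critical point in the flow set.

Write $P=P(R_e,\theta,\eta)$ and $\bar P=P(\tilde R,\bar\theta,\bar\eta)$, and consider
$$\mathcal L:=k_RP+k_\beta\bar P+\tfrac12\omega_e^\top J\omega_e.$$
Let $\bar\psi:=\psi_P(\tilde R,\bar\eta)$. Then $\dot{\tilde R}=\tilde R(\omega_e-\Gamma\bar\psi)^\times$, and along flows
$$\begin{aligned}\dot{\mathcal L}={}&-k_R\big(k_\theta|\nabla_\theta P|^2+k_\eta\|\nabla_\eta P\|^2\big)\\&-k_\beta\big(k_\theta|\nabla_{\bar\theta}\bar P|^2+k_\eta\|\nabla_{\bar\eta}\bar P\|^2+2\bar\psi^\top\Gamma\bar\psi\big)\le0.\end{aligned}$$
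Each jump decreases $\mathcal L$ by at least $\min\{k_R,k_\beta\}\delta'$. Hence $\mathcal A$ is stable, solutions are bounded, and each has finitely many jumps. The system satisfies the hybrid basic conditions, and every state outside the jump set can flow with $z=0$. Maximal solutions are therefore complete [11, Proposition 6.10].

By the invariance principle [11, Theorem 8.2], each maximal solution approaches a weakly invariant subset of the flow set on which $\mathcal L$ is constant and $\dot{\mathcal L}=0$. On this set, $(\tilde R,\bar\theta,\bar\eta)$ is critical, so it equals $o$. From $\tilde R\equiv I_3$ and $\bar\psi\equiv0$, one obtains $\omega_e\equiv0$. Then (1) gives $\tau_f\equiv0$, and hence $\psi_P(R_e,\eta)\equiv0$. Thus $(R_e,\theta,\eta)$ is also critical and equals $o$. This proves GAS. The torque $\tau_f$ is continuous because none of its arguments jumps.

For the last assertion, (14) shows that $\dot\eta=-k_\eta\kappa\eta$ plus a term bounded independently of the measured attitude. Hence $\eta$ is bounded. In turn, $\dot\theta=-k_\theta\gamma\theta$ plus a bounded term, and $\theta$ resets into a finite set. So $(\theta,\eta)$ and its flow derivative have bounds depending only on the parameters and the initial controller state. The locally Lipschitz function $\mu_P(\theta,\eta)$ is zero after a reset and must reach $\delta'$ before the next one. This gives the lower bound on the time between resets. The same argument applies to $(\bar\theta,\bar\eta)$. ∎

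## References

[1] M. Wang and A. Tayebi, "Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3)," *IEEE Trans. Autom. Control*, vol. 67, pp. 2930–2945, 2022. arXiv:2012.12470.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[3] C. G. Mayhew and A. R. Teel, "Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3)," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Further results on synergistic Lyapunov functions and hybrid feedback design through backstepping," in *Proc. IEEE Conf. Decision and Control*, 2011.

[5] S. Berkane, A. Abdessameud, and A. Tayebi, "A central synergistic hybrid approach for global exponential stabilization on SO(3)," arXiv:1510.03878.

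[6] M. Wang and A. Tayebi, "Hybrid feedback for affine nonlinear systems with application to global obstacle avoidance," *IEEE Trans. Autom. Control*, 2024. Extended version: arXiv:2305.04104.

[7] F. Lizarralde and J. T. Wen, "Attitude control without angular velocity measurement: A passivity approach," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[8] A. Tayebi, "Unit quaternion-based output feedback for the attitude tracking problem," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[9] S. Berkane and A. Tayebi, "Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[10] S. Berkane, A. Abdessameud, and A. Tayebi, "Hybrid output feedback for attitude tracking on SO(3)," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[11] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

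[12] L. D. Landau and E. M. Lifshitz, *Mechanics*, 3rd ed. Pergamon, 1976.
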